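# Mean–Variance Stability in Stochastic Games via Tight Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local variance measures how far the rewards along a run deviate from that run's own long-run average. Keeping the average high and the local variance low is known to be decidable for graphs and Markov decision processes (MDPs), but to our knowledge no algorithm was known against an adversary. We solve the problem for turn-based stochastic games. Our tool is the tight majorization of variance that Xiang, Eshragh, Li and Wang use to allocate counterfactual annotations, applied here with one expansion point per region of the game. We prove that deciding whether the objective can be enforced with a given probability is $\Sigma_2^p$-complete. Without random moves it remains $\Sigma_2^p$-hard, yet is solvable in pseudopolynomial time. The same majorization gives a fully polynomial approximation scheme for expected local variance in MDPs, addressing a question of Brázdil, Chatterjee, Forejt and Kučera.

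## 1 Introduction

Mean payoff is the long-run average reward that a controller obtains from a system. It ignores fluctuation: the sequences $1,1,1,1,\dots$ and $0,2,0,2,\dots$ have the same mean payoff. Brázdil et al. [2] distinguish them by their *local variance*, the long-run average squared distance between the rewards and the mean payoff.

Two algorithmic questions about this criterion have remained. The first concerns adversaries. The *variance-stability* objective of [3] bounds the mean payoff from below and the local variance from above. The one-player problem is in NP [3], but we know of no decision procedure for two players. The second concerns MDPs, where [2] places the approximation problem for local variance in NP and asks for a polynomial-time algorithm.

Both questions face the same obstacle. The cost of a step depends on the mean payoff, which is determined only by the entire run. Different runs can have different means, and an adversary can prevent the running average from converging.

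Xiang et al. [1] meet a similar coupling in off-policy evaluation, where their objective subtracts one squared mean for each context. They replace each negative square by a tangent. The resulting upper bound is separable, and its error is exactly the squared distance to the expansion point. We apply this construction to regions of a game and choose the expansion points globally. This gives three contributions:

**(I) Certificates of stability.** We characterize the optimal probability of variance-stability through a one-parameter family of ordinary mean-payoff games. The controller has a pure optimal strategy, and the value is rational.

**(II) Exact complexity.** The threshold problem is $\Sigma_2^p$-complete. Without random states it is solvable in pseudopolynomial time.

**(III) An approximation scheme.** In MDPs, one linear program minimizes expected local variance within a factor $1+\eta$ and meets the mean constraint exactly. Its size is polynomial in the input length and $1/\eta$.

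## 2 Related Work

Variance criteria have been studied for MDPs with average rewards [4], finite horizons [5] and total rewards [6]. The closest work is [2, 3], whose definitions we follow. The NP bounds proved there concern a single decision maker. The Pareto-curve approximation for local variance in [2] takes exponential time.

Conjunctions of mean-payoff constraints are decidable in deterministic and stochastic games [7, 9], whereas general Boolean combinations are undecidable [10]. For a fixed expansion point, our argument adapts the hyperplane method of Chatterjee and Velner [8] and Blackwell's approachability strategy [11]. We also use attractor decompositions [12] and value-preserving restrictions [13]. The additional difficulty here is that variance-stability is an uncountable union of conjunctions.

Replacing a mean by a free parameter predates [1]. It underlies Katoh's approximation scheme for minimum-variance problems [14] and Xia's pseudo-variance [15]. From [1] we take the use of a separate expansion point for each component, with the components joined by linear constraints. Our lower bound extracts bits from a real parameter by repeated folding, a familiar device [16]. Encoding an assignment in one real variable also appears in bilevel programming [17].

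## 3 Problem Formulation

An *arena* is a finite directed graph $(S,E)$ with $n=|S|$, in which every state has a successor. Each state belongs to the *controller*, belongs to the *adversary*, or is *random*. A random state has positive rational probabilities $\Pr(e)$ on its outgoing edges. Edges carry rational rewards $r(e)$, written in binary, and $R=\max_e|r(e)|$.

Strategies may use history and randomization. A *positional* strategy fixes one edge at each of the player's states. An MDP is an arena without adversary states. The action rewards of [2] fit this model by placing the reward on both the choice edge and the following random edge.

Let $A_N[\cdot]$ denote the average over the first $N$ edges of a play. Define
$$
\mathrm{mp}=\liminf_N A_N[r],\qquad
\mathrm{lv}=\limsup_N A_N[(r-\mathrm{mp})^2].
$$
These are the definitions of [2] after negating rewards. Given rationals $b,c$, the variance-stability objective and its value are
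$$
\Phi=\{\mathrm{mp}\ge b,\ \mathrm{lv}\le c\},\qquad
\operatorname{val}(s)=\sup_\sigma\inf_\tau\mathbb P_s^{\sigma,\tau}(\Phi),
$$
where $\sigma$ and $\tau$ range over controller and adversary strategies. The *threshold problem* asks whether $\operatorname{val}(s_0)\ge p$ for a given state $s_0$ and rational $p$. We may assume $-R\le b\le R$ and $c\ge0$. Membership in $\Phi$ does not depend on any finite prefix of the play.

A set $X\subseteq S$ is a *subarena* if each of its player states has a successor in $X$ and each of its random states has all successors in $X$. A subarena $U\subseteq X$ is a *trap* for a player in $X$ if that player has no edge from $U$ to $X\setminus U$.

A *circulation* is a function $f:E\to\mathbb R_{\ge0}$ that conserves flow at every state and divides the outflow of each random state according to $\Pr$. Circulations of total mass one form a polytope $\mathcal C$. For a subarena $U$ and a positional strategy $\sigma$ staying in $U$, let $\mathcal C(U,\sigma)$ be the face of $\mathcal C$ supported on the edges inside $U$ that agree with $\sigma$.

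## 4 Tight Majorization of the Objective

For $f\in\mathcal C$, write $m(f)=\sum_e f(e)r(e)$, $q(f)=\sum_e f(e)r(e)^2$ and $V(f)=q(f)-m(f)^2$. Replacing $-m^2$ by its tangent at $t$ gives the surrogate
$$
\tilde V(f;t)=\sum_e f(e)(r(e)-t)^2=V(f)+(m(f)-t)^2. \tag{1}
$$
This is the one-context form of the gap identity in [1, Proposition 2]. To extend it to plays whose averages need not converge, define
$$
\operatorname{err}_N(y)=\max\{y-A_N[r],\ A_N[(r-y)^2]-c\},\qquad
W_y=\{\limsup_N\operatorname{err}_N(y)\le0\}.
$$

**Proposition 1 (Exact majorization along plays).** $\Phi=\bigcup_{y\in[b,R]}W_y$.

Each $W_y$ is a conjunction of two mean-payoff constraints with fixed edge weights. The controller need not commit to $y$ in advance, so solving each $W_y$ separately does not solve $\Phi$. Appendix B.1 contains the proof.

## 5 Stability Certificates: Local Conditions and Global Values

We first determine when one expansion point suffices on a region (§5.1). We then assemble such regions to obtain the value (§5.2).

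### 5.1 Local Certificates

For a nonempty subarena $U$, define
$$
g_U(t)=\min_\sigma\max_{f\in\mathcal C(U,\sigma)}\tilde V(f;t),
$$
where $\sigma$ ranges over positional controller strategies staying in $U$. The function $g_U(t)-t^2$ is continuous and piecewise affine. Each piece has the form $q(f)-2m(f)t$ for a vertex $f$ of $\mathcal C$.

A *certificate* in a subarena $X$ is a pair $(U,y)$, where $U$ is a nonempty trap for the adversary in $X$, $y\in[b,R]$, and
$$
g_U(t)\le c+(t-y)^2\qquad\text{for all }t\ge y. \tag{2}
$$

**Theorem 1 (Certificate dichotomy).** *Consider the game restricted to a subarena $X$.*

*(I) If $(U,y)$ is a certificate, a pure controller strategy enforces $W_y$ almost surely from every state of $U$.*

*(II) If there is no certificate, a pure adversary strategy makes $\Phi$ fail almost surely from every state of $X$.*

*Without random states, both conclusions hold for every play.*

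For example, take two adversary states joined by all four possible edges, with reward $0$ on leaving the first and $1$ on leaving the second. Let $b=-1$. Then $g_S(t)=\max\{t^2,(1-t)^2\}$. In (2), large $t$ forces $y\le0$, and $t=y$ then forces $c\ge1$. Since $(y,c)=(0,1)$ satisfies (2), the adversary can force local variance $1$ and no more. Every eventually periodic play has local variance at most $1/4$, so enumerating pure finite-memory strategies cannot solve these games.

**Proposition 2 (Candidate expansion points).** *If $(U,y)$ is a certificate, then so is $(U,y^*)$ for some $y^*$ that equals either $b$ or $m(f)\pm\sqrt{c-V(f)}$ for a vertex $f$ of $\mathcal C$.*

Only finitely many expansion points therefore matter, and each has a description of polynomial length. Appendices B.2 and B.3 prove both statements.

### 5.2 From Local Certificates to the Value

For a player $P$ and $D\subseteq X$, let $\operatorname{Attr}_P^X(D)$ be the smallest subset of $X$ that contains:

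- the set $D$;
- every random state or state of $P$ with a successor in the subset;
- every opponent state whose successors in $X$ all lie in the subset.

Its complement is a trap for $P$ in $X$. An *attractor move* of $P$ goes to a state that entered the subset earlier.

An arena is *layered* if there are sets $S=X_1\supset\dots\supset X_{k+1}=\varnothing$ and certificates $(U_i,y_i)$ in $X_i$ such that
$$X_{i+1}=X_i\setminus\operatorname{Attr}^{X_i}_{\mathrm{controller}}(U_i).$$

A *restriction* of an arena deletes some controller edges, leaving at least one at each state. It also turns each state of a set $Z$ into a sink with a loop of reward $R$. The set $Z$ marks where the controller gives up in the original game.

**Theorem 2 (Characterization of the value).** *We have $\operatorname{val}(s_0)\ge p$ if and only if there is a layered restriction in which every pair of strategies reaches $Z$ from $s_0$ with probability at most $1-p$. Moreover, $\operatorname{val}(s_0)$ is rational and is attained by a pure controller strategy.*

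Thus the uncountable union in Proposition 1 reduces to at most $n$ expansion points, one for each layer. The proof is in Appendix B.4.

## 6 Complexity of Variance-Stability Games

**Theorem 3 (Exact complexity).** *The threshold problem is $\Sigma_2^p$-complete. Hardness holds without random states, with $p=1$, and with the vacuous mean constraint $b=-R$.*

The two quantifiers correspond to choosing $y$ and testing $t$ in (2). The lower bound uses large rewards, and the next result shows why it must, unless $\mathrm P=\mathrm{NP}$.

**Theorem 4 (Pseudopolynomial algorithm).** *For integer rewards and no random states, the controller's winning states can be computed in time polynomial in $n$, $R$ and the encoding lengths of $b$ and $c$. The adversary wins from all other states.*

Appendix C contains the algorithm and both proofs.

## 7 Approximating Expected Local Variance in MDPs

For an MDP with initial state $s_0$, the trade-off studied in [2] is
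$$
v^*(b)=\inf\{\mathbb E^\sigma[\mathrm{lv}]:\mathbb E^\sigma[\mathrm{mp}]\ge b\}.
$$

An *end component* is a strongly connected subarena. Almost every play eventually remains in a maximal one. Let $\Theta$ be the set of achievable distributions $(\theta_C)_C$ of this maximal end component.

Given a finite set $\Gamma$ of expansion points, introduce one circulation $f^t$ for each $t\in\Gamma$ and solve
$$
\begin{aligned}
\min\quad&\sum_{t\in\Gamma}\sum_e f^t(e)(r(e)-t)^2\\
\text{s.t.}\quad&\sum_{t\in\Gamma}\sum_e f^t(e)r(e)\ge b,\qquad \theta\in\Theta,\\
&\sum_{t\in\Gamma}\ \sum_{e\text{ inside }C}f^t(e)=\theta_C\quad\text{for every maximal end component }C.
\end{aligned}\tag{3}
$$
Each component distributes its own mass among the expansion points. This avoids enumerating the exponentially many assignments of points to components.

**Theorem 5 (Fully polynomial approximation).** *For rational $\eta\in(0,1]$, one can choose $\Gamma$ and solve (3) in time polynomial in the input length and $1/\eta$. If (3) is infeasible, no strategy has $\mathbb E[\mathrm{mp}]\ge b$. Otherwise, its solution yields a finite-memory randomized strategy with*
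$$
\mathbb E[\mathrm{mp}]\ge b,\qquad \mathbb E[\mathrm{lv}]\le(1+\eta)v^*(b).
$$

The approximation problem of [2] requires the answer "yes" if $(b+\varepsilon,c-\varepsilon)$ is achievable and "no" if $(b,c)$ is not. If $c<\varepsilon$, answer "no". Otherwise take $\eta=\varepsilon/c$, and answer "yes" exactly when (3) has value at most $c$. This is correct because $(1+\varepsilon/c)(c-\varepsilon)\le c$.

The running time is polynomial in the input length and the scale-free accuracy $c/\varepsilon$. In particular, it is polynomial in the input length and $1/\varepsilon$ for arbitrary rational rewards in $[-1,1]$. Appendix D proves the theorem.

## 8 Conclusion

Tight majorization reduces variance-stability to ordinary mean-payoff games, provided that each region has its own expansion point. This gives the exact complexity of variance-stability games and an approximation scheme for expected local variance in MDPs.

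**Limitations and future work.** Theorem 5 gives no bound polynomial in $\log(1/\eta)$. For games with both chance and an adversary, we treat the probability of $\Phi$, not simultaneous bounds on the two expectations. Centering the variance at the running average gives a different objective, which our results do not cover.

## Appendix A: Standard Facts

A circulation decomposes over the strongly connected components of its support. Each normalized piece is the stationary edge distribution of the irreducible chain that chooses edges in proportion to the circulation.

**Fact 1 (Empirical frequencies).** *Under any strategies, the following hold almost surely, and surely if there are no random states.*

*(a) Every limit point of the edge frequencies over the first $N$ steps lies in $\mathcal C$.*

*(b) For every starting time, cut the remaining play into blocks of lengths $1,2,3,\dots$. Every limit point of the edge frequencies within a block lies in $\mathcal C$.*

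*Proof.* In a window of length $k$, the edge counts violate conservation by at most one at each state. For an edge $e$ leaving a random state $s$, its count minus $\Pr(e)$ times the number of departures from $s$ is a martingale with increments bounded by one. By Azuma's inequality, its absolute value exceeds $k^{2/3}$ with probability at most $2\exp(-k^{1/3}/2)$. Apply Borel–Cantelli for each of the countably many starting times. ∎

**Fact 2 (Adversary witnesses).** *For every nonempty subarena $U$ and real $t$, there are a nonempty trap $D$ for the controller in $U$ and a positional adversary strategy $\tau$ staying in $D$ such that $\tilde V(f;t)\ge g_U(t)$ for all $f\in\mathcal C(D,\tau)$.*

*Proof.* In a finite turn-based stochastic mean-payoff game, both players have positional strategies that are optimal from every state [18]. Apply this on $U$ with cost $(r-t)^2$, which the controller minimizes. Let $\gamma$ be the largest state value, and let $D$ be the set of states attaining it.

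By the decomposition above, every $f\in\mathcal C(U,\sigma)$ has cost at most $\gamma$ when $\sigma$ is optimal. Hence $g_U(t)\le\gamma$.

A state's value is the minimum, maximum or average of its successors' values, according to its owner. So $D$ is a trap for the controller, and an optimal $\tau$ stays in $D$. The same decomposition shows that every $f\in\mathcal C(D,\tau)$ has cost at least $\gamma$. ∎

**Fact 3 (Layers).** *Fix a player $P$. Let $X=X_1\supset\dots\supset X_{k+1}=\varnothing$, where $D_i$ is a nonempty trap for the opponent in $X_i$, $L_i=\operatorname{Attr}_P^{X_i}(D_i)$ and $X_{i+1}=X_i\setminus L_i$. Suppose that $P$ uses attractor moves on $L_i\setminus D_i$ and never moves out of $D_i$. Then almost every play in $X$ eventually remains in one $D_i$. Without random states, every play does.*

*Proof.* Let $p_{\min}$ be the smallest transition probability, or $1$ if there is none. From $L_i$, the play hits $D_i$ or leaves $X_i$ within $n$ steps with probability at least $p_{\min}^n$. So, almost surely, a play visiting $L_i$ infinitely often does this infinitely often.

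Take the least such $i$. The play eventually remains in $X_i$, and afterwards it hits $D_i$. It cannot then leave $D_i$ without leaving $X_i$. ∎

**Fact 4 ([19]; see also [2, Section III]).** *In an MDP, $\Theta$ is a projection of a polyhedron computable in polynomial time. For rational $\theta\in\Theta$, one can compute in polynomial time a finite-memory strategy with a randomized stopping rule that stops inside each maximal end component $C$ with probability $\theta_C$.*

## Appendix B: Proofs for Majorization and Certificates

### B.1 Proof of Proposition 1

A play in $\Phi$ belongs to $W_y$ for $y=\mathrm{mp}$. Conversely, take a play in $W_y$ with $y\ge b$, and write $m=\mathrm{mp}\ge y$. Then
$$
A_N[(r-y)^2]-A_N[(r-m)^2]=(m-y)^2+2(m-y)(A_N[r]-m).
$$
The right side has nonnegative lower limit. Hence $\mathrm{lv}\le\limsup_N A_N[(r-y)^2]\le c$. ∎

### B.2 Proof of Theorem 1

Both parts use the identity
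$$
c+(t-y)^2-(r-t)^2=\bigl[c-(r-y)^2\bigr]+2(t-y)(r-y). \tag{4}
$$

**Part (I).** Give each edge the vector weight $w=(c-(r-y)^2,\ r-y)$. We claim that for every $\lambda\in\mathbb R^2_{\ge0}$ there is a positional strategy $\sigma_\lambda$ staying in $U$ with
$$
\sum_e f(e)\,\lambda\cdot w(e)\ge0\qquad\text{for all }f\in\mathcal C(U,\sigma_\lambda). \tag{5}
$$
If $\lambda_1>0$, apply (2) and (4) at $t=y+\lambda_2/(2\lambda_1)$. If $\lambda_1=0$, pass to the limit $\lambda_1\downarrow0$ along a sequence on which the strategy is constant. Such a sequence exists because there are finitely many positional strategies.

The controller plays in blocks of lengths $1,2,3,\dots$. Let $z_k$ be the total weight before block $k$, and let $\lambda^{(k)}=\max\{-z_k,0\}$ coordinatewise. Then $d_k=\|\lambda^{(k)}\|$ is the distance from $z_k$ to the nonnegative quadrant. During block $k$, the controller follows $\sigma_{\lambda^{(k)}}$.

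Let $\Delta_k$ be the weight collected in that block. Fact 1(b), inequality (5) and the finiteness of the set of positional strategies give $\lambda^{(k)}\cdot\Delta_k\ge-o(k)\,d_k$. Since $z_k+\lambda^{(k)}$ lies in the quadrant,
$$
d_{k+1}^2\le\|\Delta_k-\lambda^{(k)}\|^2\le d_k^2+o(k)\,d_k+O(k^2).
$$
Bounded weights give $d_k=O(k^2)$, so $d_{k+1}^2-d_k^2\le o(k^3)$. Summing gives $d_k=o(k^2)$.

Block $k$ begins after $k(k-1)/2$ steps, and the total weight changes by $O(k)$ within it. Thus both coordinates of $A_N[w]$ have nonnegative lower limit, which is the condition $W_y$. The argument applies to every play that follows this strategy from some time on, stays in $U$, and satisfies Fact 1.

**Part (II).** First fix $y\in[b,R]$ and run the following *peeling procedure* from $U_1=X$. If $U_i$ is empty or satisfies (2), stop. Otherwise choose $t_i\ge y$ with
$$\delta_i:=g_{U_i}(t_i)-c-(t_i-y)^2>0.$$
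Take $(D_i,\tau_i)$ from Fact 2, and set $U_{i+1}=U_i\setminus\operatorname{Attr}^{U_i}_{\mathrm{adversary}}(D_i)$.

Every $U_i$ is a trap for the adversary in $X$. As there is no certificate, the procedure ends with the empty set.

Let $\tau_y$ follow $\tau_i$ on $D_i$ and use attractor moves elsewhere. By Fact 3, almost every play eventually remains in some $D_i$. Facts 1 and 2 then give $\liminf_N A_N[(r-t_i)^2]\ge g_{U_i}(t_i)$. By (4),
$$
A_N[(r-t_i)^2]-c-(t_i-y)^2\le\bigl(1+2(t_i-y)\bigr)\operatorname{err}_N(y).
$$
Therefore, after any finite history, following $\tau_y$ almost surely gives
$$
\liminf_N\operatorname{err}_N(y)\ge3\varepsilon_y,\qquad
\varepsilon_y:=\frac13\min_i\frac{\delta_i}{1+2(t_i-y)}>0. \tag{6}
$$

We now defeat all expansion points at once. On $[b,R]$, the function $\operatorname{err}_N$ is $(1+4R)$-Lipschitz, uniformly in $N$ and in the play. The open intervals with center $y$ and radius $\varepsilon_y/(1+4R)$ cover $[b,R]$. Choose a finite subcover with centers $y_1,\dots,y_J$.

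The adversary cycles through $j=1,\dots,J$ forever. In stage $j$, it follows $\tau_{y_j}$ for at least one step and until $\operatorname{err}_N(y_j)\ge2\varepsilon_{y_j}$. By (6), almost surely every stage ends.

On such a play, every $y\in[b,R]$ satisfies $\operatorname{err}_N(y)\ge\min_j\varepsilon_{y_j}$ infinitely often. The play belongs to no $W_y$, so it violates $\Phi$ by Proposition 1. Without random states, all these steps hold surely. ∎

### B.3 Proof of Proposition 2

The set of $y\in[b,R]$ satisfying (2) is nonempty and closed. Let $y^*$ be its minimum, and suppose $y^*>b$.

For $b\le y<y^*$, every test $t\ge y^*$ still holds, because $(t-y)^2\ge(t-y^*)^2$. So a failing test lies in $[y,y^*)$ and has $g_U(t)>c$. Letting $y\uparrow y^*$ gives $g_U(y^*)\ge c$. The test $t=y^*$ gives the reverse inequality.

Hence $V(f)+(m(f)-y^*)^2=c$ for a vertex $f$ of $\mathcal C$. ∎

### B.4 Proof of Theorem 2

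**Sufficiency.** In a layered restriction, the controller uses attractor moves outside the sets $U_i$. On each entry into $U_i$, it restarts the strategy of Theorem 1(I). By Fact 3, almost every play eventually remains in one $U_i$, and therefore lies in $W_{y_i}\subseteq\Phi$. Following this pure strategy in the original arena until $Z$ is reached achieves $\Phi$ with probability at least $p$.

**Necessity.** Since $\Phi$ is prefix-independent, $\operatorname{val}(s)$ is the maximum, minimum or average of the successor values at controller, adversary and random states, respectively.

Keep exactly the controller edges that preserve the value, and let $Z=\{s:\operatorname{val}(s)=0\}$. In this restriction, the original value of the current state is a submartingale in $[0,1]$ under all strategies. So $Z$ is reached with probability at most $1-\operatorname{val}(s_0)$.

Remove attractors of certificates for as long as possible, and suppose that a nonempty set $X$ remains. It is a trap for the controller in the restriction and has no certificate. By Theorem 1(II), the adversary wins almost surely in $X$. Thus $X\cap Z=\varnothing$, since plays at a sink satisfy $\Phi$.

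Choose $s\in X$ of largest original value $v>0$. Let $v'<v$ be the largest state value below $v$, or $0$ if there is none. From $s$ in the original arena, let the adversary follow its winning strategy for $X$ until the controller uses a deleted edge.

Plays without such an edge almost surely violate $\Phi$. A deleted edge leads to a state of value at most $v'$. From there, the adversary can hold any given continuation of the controller's strategy to $v'$ plus an arbitrarily small amount. Hence $\operatorname{val}(s)\le v'$, a contradiction. The restriction is therefore layered.

Taking $p=\operatorname{val}(s_0)$ gives a pure optimal strategy. The two directions also show that $1-\operatorname{val}(s_0)$ equals a maximal reachability probability in a finite MDP, which is rational. ∎

## Appendix C: Proofs of the Complexity Bounds

### C.1 Upper Bound in Theorem 3

Guess a restriction and its certificates $(U_i,y_i)$. Vertices of $\mathcal C$ have polynomial encoding length. By Proposition 2, we may therefore take each $y_i$ of the form $u\pm\sqrt w$ with rationals $u,w$ of polynomial length. The traps, attractors, bounds on $y_i$ and reachability probability can be checked in polynomial time. It remains to show that failure of (2) is in NP.

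The set of failing $t$ is relatively open in $[y,\infty)$. If it is nonempty, it contains an open interval each of whose endpoints is one of:

- $y$ or $+\infty$;
- a breakpoint of $g_U(t)-t^2$;
- an intersection of one of its pieces with the line $c+y^2-2yt$.

The finite endpoints are elements of $\mathbb Q(y)$ of polynomial length. Distinct such numbers differ by at least $2^{-\mathrm{poly}}$, as multiplication by the conjugate shows. Hence some rational $t$ of polynomial length fails.

Guess this $t$ and a pair $(D,\tau)$ as in Fact 2. Verify by linear programming that
$$\min_{f\in\mathcal C(D,\tau)}\tilde V(f;t)>c+(t-y)^2.$$
This witness is sound. For every positional $\sigma$, a recurrent class of $(\sigma,\tau)$ inside $D$ gives an element of $\mathcal C(U,\sigma)\cap\mathcal C(D,\tau)$, so $g_U(t)$ is at least the displayed minimum. The threshold problem is therefore in $\Sigma_2^p$. ∎

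### C.2 Lower Bound in Theorem 3

A *min–max circuit* has rational affine functions of $t$ at its leaves. Its gates take a minimum, take a maximum, or add a rational constant.

**Lemma 1 (Realizing a circuit).** *From a min–max circuit computing $P(t)$ and having $-2t$ as a leaf, one can construct in polynomial time an arena without random states, with $R\ge1$, and a bound $c$, with the following property. For $b=-R$, the controller wins from the initial state if and only if some $y\in[-R,R]$ satisfies*
$$
P(t)\le y^2-2yt\qquad\text{for all }t\ge y. \tag{7}
$$

*Proof.* View the circuit as an acyclic game from its output to a single sink, with affine edge costs. The controller owns the minimum gates and the adversary owns the maximum gates. Insert zero-cost edges so that every complete path has $H$ edges.

Replace an edge of cost $\alpha t+\beta$ by a path of $\ell$ edges whose rewards satisfy
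$$
\sum r=-L\alpha/2,\qquad \sum r^2=\ell c+L\beta,\qquad\text{where }L=H\ell.
$$
To do so, begin with the rewards $0$ and $-L\alpha/2$. Choose the least integer $c\ge0$ for which every remainder $\ell c+L\beta-(L\alpha/2)^2$ is nonnegative. Write a remainder as $a/d$ with integers $a\ge0$ and $d\ge1$. Expand $2ad$ in base four, and append the pair $\pm2^j/(2d)$ for each summand $4^j$, counted with multiplicity. These pairs have sum zero and sum of squares $a/d$. Pad with zeros.

If the circuit has encoding length $B$, this needs $O(B+\log\ell)$ edges, so a polynomial $\ell$ suffices. The leaf $-2t$ contributes a reward $L$, so $R\ge1$.

Along each replacement path, $\sum(r-t)^2=\ell(t^2+c)+L(\alpha t+\beta)$. Identify the sink with the output, and start there. Every simple cycle passes through this state and has length $L$. Backward induction gives
$$g_S(t)=t^2+c+P(t).$$

Any nonempty adversary trap $U$ contains the initial state. A positional strategy staying in $U$, extended arbitrarily to $S$, therefore permits only cycles inside $U$. Hence $g_U\ge g_S$. So a certificate exists exactly when some $(S,y)$ is one, and this is condition (7). Theorem 1 completes the proof. ∎

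All edges leaving a state have the same reward, so the lemma also covers state rewards. Scaling the rewards by a common denominator, and $c$ by its square, makes them integers.

We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall z\,\varphi(x,z)$ [20]. Regard $x$ and $z$ as $k$-bit integers, with $k\ge1$. Set
$$
h=4^{-k},\qquad a_x=x2^{-k},\qquad t_{xz}=a_x+(z+\tfrac12)h,
$$
$$
u_{xz}=\begin{cases}a_x+h/4,&\varphi(x,z)\text{ true},\\ a_x-3h/4,&\varphi(x,z)\text{ false},\end{cases}
\qquad F_{xz}=(t_{xz}-u_{xz})^2-t_{xz}^2.
$$
Each $F_{xz}$ is a multiple of $h^2/16$ in $[-1,1]$. If $P(t_{xz})\ge F_{xz}$, the test $t=t_{xz}$ in (7) excludes every $y\in(u_{xz},t_{xz}]$. We build a circuit that performs these tests. Put $\delta=h^2/32$ and $K=5/\delta$.

**Reading the parameter.** Define
$$\xi_0(t)=t-\tfrac12,\qquad \xi_i(t)=|\xi_{i-1}(t)|-2^{-i-1}\quad(1\le i\le2k).$$
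A circuit computes both $K\xi_i$ and $-K\xi_i$: take the maximum and the minimum of the previous pair, and add constants.

By induction, $|\xi_i(t)|$ is the distance from $t$ to $\{(j+\frac12)2^{-i}:0\le j<2^i\}$. In particular, $d(t)=|\xi_{2k}(t)|$ is the distance to the grid $\{t_{xz}\}$.

At a grid point, $|\xi_i|\ge h/2$ for $i<2k$. The signs of these $2k$ numbers determine $(x,z)$ in polynomial time, by reversing the recursion from $\xi_{2k}=0$. Within distance $\delta$ of the grid point, the signs are unchanged and $|K\xi_i|\ge5$.

**Computing the test value.** A polynomial-size Boolean circuit maps these signs to the binary digits $\beta_0,\dots,\beta_J$ of $16(F_{xz}+1)/h^2$. Push its negations to the inputs. Replace the literals by $\pm K\xi_i$, AND by minimum, and OR by maximum. Within distance $\delta$ of $t_{xz}$, the resulting output $B_j(t)$ is at least $5$ if $\beta_j=1$, and at most $-5$ otherwise.

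Set $Q_0=-1$ and
$$
Q_{j+1}=\max\bigl\{Q_j,\ \min\{Q_j+2^jh^2/16,\ B_j\}\bigr\}.
$$
Then $Q=Q_{J+1}$ equals $F_{xz}$ whenever $|t-t_{xz}|\le\delta$. With $\mu=1-h/2$, the final circuit is
$$
P(t)=\max\Bigl\{-2t,\ \ \min\{-\mu^2,\ \mu^2-2\mu t\},\ \ \min\{Q(t),\ 1-Kd(t)\}\Bigr\}.
$$
It satisfies $P(t_{xz})\ge F_{xz}$.

**If the formula is true,** choose a witness $x$ and set $y=a_x\in[0,\mu]$. Fix $t\ge y$. We bound each of the three terms by $y^2-2yt=(t-y)^2-t^2$.

1. We have $-2t\le y^2-2yt$, because $t\ge0$ and $y\le1$.
2. The second term plus $t^2$ is nonpositive for $t\le\mu$. For $t>\mu$, it equals $(t-\mu)^2\le(t-y)^2$.
3. If $d(t)\ge\delta$, then $1-Kd(t)\le-2-2d(t)\le-2t$, and item 1 applies. Otherwise $t$ is within $\delta$ of some $t_{x'z}$. Every grid point is at least $h/2$ from $y$, so $t_{x'z}>y$ and $x'\ge x$. The choice of $x$ then gives $y+h/4\le u_{x'z}\le t_{x'z}$. Therefore
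$$
Q(t)=F_{x'z}\le y^2-2yt_{x'z}-h^2/16\le y^2-2yt.
$$

Thus (7) holds.

**If the formula is false,** every $y$ violates (7). For $y<0$, the first term gives $P(y)>-y^2$. For $y>\mu$, the second term does.

Every remaining $y$ lies in $(a_x-h/2,\ a_x+2^{-k}-h/2]$ for some $x$. If $y\le a_x+h/2$, choose $z$ with $\varphi(x,z)$ false. Otherwise choose $z=2^k-1$. In both cases $u_{xz}<y\le t_{xz}$, so the test $t_{xz}$ fails.

Lemma 1 completes the reduction. ∎

### C.3 Proof of Theorem 4

Without random states, the vertices of $\mathcal C$ are the uniform distributions on simple cycles. Their pairs $(m,q)$ belong to the list
$$
\{(i/\ell,\ j/\ell):\ 1\le\ell\le n,\ |i|\le nR,\ 0\le j\le nR^2\}.
$$
This list gives polynomially many candidates $y$ in Proposition 2. The lines $q-2mt$ intersect at polynomially many rationals, with polynomially bounded numerators and denominators.

On any subarena, the value of a state for cost $(r-t)^2$ is continuous in $t$ and equals the mean cost of a simple cycle. After subtracting $t^2$, it is therefore affine between consecutive intersection points and on the two outer rays.

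All values of a deterministic mean-payoff game with integer weights bounded by $W$ are computable in time $O(n^3|E|W)$ [21]. Apply this, after clearing denominators, at each intersection point and at two nearby integers on each outer ray. Interpolation gives every state value for all $t$. We can thus test (2), find a failing $t$, and compute the set $D$ of Fact 2 in pseudopolynomial time.

For fixed $X$ and $y$, the peeling procedure of Appendix B.2 either finds a certificate or empties $X$. In the second case, (6) holds from every state, so Theorem 1(I) rules out any certificate with this $y$. Trying all candidates therefore finds a certificate whenever one exists.

Start with $X=S$, and repeatedly remove the controller's attractor of a certificate. There are at most $n$ rounds.

- From a removed state, use the layer strategy of Appendix B.4. The layer index never increases, so the play eventually remains in one $U_i$ and satisfies $\Phi$.
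- The remaining states form a trap for the controller with no certificate. The adversary wins there by Theorem 1(II). ∎

## Appendix D: Proof of Theorem 5

**Choice of expansion points.** Let $f$ be a vertex of $\mathcal C$, and let $d$ be the distance from $m(f)$ to the nearest reward. Then $V(f)\ge d^2$. Cramer's rule gives a computable $\Lambda$, polynomial in the input length, such that $d=0$ or $2^{-\Lambda}\le d\le2^\Lambda$.

Put $k=\lceil\eta^{-1/2}\rceil$. Let $\Gamma$ consist of all rewards and all numbers
$$
r(e)\pm2^i(1+j/k),\qquad e\in E,\quad |i|\le\Lambda,\quad 0\le j<k.
$$
Every vertex $f$ then has a point $t(f)\in\Gamma$ with $|t(f)-m(f)|\le d/k$. By (1),
$$
\tilde V(f;t(f))\le(1+\eta)V(f). \tag{8}
$$
We have $|\Gamma|=O(|E|\Lambda\eta^{-1/2})$. By Fact 4, (3) is a linear program of the required size.

**From a solution to a strategy.** Decompose each $f^t$ into its strongly connected pieces. Each piece lies inside a maximal end component.

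Use Fact 4 to stop in $C$ with probability $\theta_C$. Select a piece inside $C$ with probability proportional to its mass. Reach its support almost surely by moving uniformly at random inside $C$, and then choose edges in proportion to that piece.

If $f$ is the normalized piece, then almost surely $\mathrm{mp}=m(f)$ and $\mathrm{lv}=V(f)\le\tilde V(f;t)$. Hence $\mathbb E[\mathrm{mp}]\ge b$, and $\mathbb E[\mathrm{lv}]$ is at most the objective of (3).

**From a strategy to a solution.** Take any strategy with $\mathbb E[\mathrm{mp}]\ge b$, and let $\theta\in\Theta$ be its distribution of final components. Let $\mathcal V_C$ be the set of vertices of $\mathcal C$ supported inside $C$. Define the closed convex set
$$
\mathcal K_C=\operatorname{conv}\{(m(f),V(f)):f\in\mathcal V_C\}+\bigl(\{0\}\times\mathbb R_{\ge0}\bigr).
$$

Consider a play that ends in $C$ and satisfies Fact 1. Choose a subsequence along which $A_N[r]\to\mathrm{mp}$ and the edge frequencies converge. Their limit $\bar f\in\mathcal C$ is supported inside $C$, with $m(\bar f)=\mathrm{mp}$ and $V(\bar f)\le\mathrm{lv}$. Since $m$ is linear and $V$ is concave, $(\mathrm{mp},\mathrm{lv})\in\mathcal K_C$.

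When $\theta_C>0$, the conditional expectation of this pair given $C$ also lies in $\mathcal K_C$. So there are weights $\omega_f\ge0$, summing to $\theta_C$ over each $\mathcal V_C$, with
$$
\sum_f\omega_f\,m(f)=\mathbb E[\mathrm{mp}],\qquad
\sum_f\omega_f\,V(f)\le\mathbb E[\mathrm{lv}].
$$
Set $f^t=\sum_{f:\,t(f)=t}\omega_f f$. This is feasible for (3), and by (8) its objective is at most $(1+\eta)\mathbb E[\mathrm{lv}]$. Taking the infimum over strategies completes the proof. ∎
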